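# Best-case Fourth-order Marginal Moment Model: Approximation Threshold and Limits of Reformulation

Claude

*Autonomous unpublished manuscript*

Fu and Li showed that the largest expected value of a combinatorial maximization problem, given four marginal moments, can be computed by a second-order cone program. This paper studies the smallest expected value under the same information. With at most three moments, it equals Jensen's bound. With four, we determine how well it can be approximated.

Suppose that the random coefficients share a skewness $\gamma$ and an excess kurtosis $\kappa>\gamma^2-2$, that deterministic coefficients are allowed, and that each standard deviation is at most $\lambda$ times the corresponding mean. Then Jensen's bound is within a factor
$$1+\frac{\lambda}{\sqrt{4\kappa+12-3\gamma^2}}$$
of the best case. For each fixed $(\gamma,\kappa)$ and rational $\lambda>0$, achieving any smaller constant factor is NP-hard, even when the feasible solutions are listed explicitly. The same factor is optimal for project networks, assuming the Unique Games Conjecture and NP $\not\subseteq$ BPP. Independently of that conjecture, it is NP-hard to decide whether Jensen's bound is tight for a project network. We also construct a fixed network whose best-case bound, as a function of the raw moments, has no semidefinite representation of any size.

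*Key words:* marginal moment model, skewness, kurtosis, hardness of approximation, project management

## 1. Introduction

For a nonempty feasible set $\mathcal X\subseteq\{0,1\}^n$ and a random vector $\boldsymbol c$, let
$$Z(\boldsymbol c)=\max\{\boldsymbol c^T\boldsymbol x:\boldsymbol x\in\mathcal X\}.$$
The fourth-order marginal moment model (4-MMM) prescribes the first four moments of each $c_i$ and leaves the dependence free. The possible values of $E[Z(\boldsymbol c)]$ form an interval with endpoints
$$\underline Z=\inf E[Z(\boldsymbol c)],\qquad \overline Z=\sup E[Z(\boldsymbol c)].$$
Fu and Li reformulate $\overline Z$ as a second-order cone program (SOCP). For this endpoint, skewness and kurtosis add essentially no computational cost to the mean-variance model.

We ask whether the same is true of $\underline Z$. This endpoint measures how far their bound can be improved: no further information about the distribution can bring it below $\underline Z$. It is also the robust value when $Z$ is a profit.

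The question first arises at order four. With three or fewer moments, rare events can carry all of the variance, and $\underline Z$ equals Jensen's bound $Z(\boldsymbol\mu)$, where $\boldsymbol\mu=E[\boldsymbol c]$. Prescribing the kurtosis prevents this, and can force a positive expected delay in a project under every dependence structure.

We show that, in the worst case, efficient algorithms cannot detect this forced delay. Let the random coefficients have a common skewness $\gamma$ and excess kurtosis $\kappa>\gamma^2-2$, and let each standard deviation be at most $\lambda$ times the mean. A one-dimensional calculation gives
$$Z(\boldsymbol\mu)\le\underline Z\le(1+\lambda\phi)Z(\boldsymbol\mu),\qquad \phi=\phi(\gamma,\kappa)=\frac1{\sqrt{4\kappa+12-3\gamma^2}}.\tag{1}$$
Our main results say that instances at the left end of (1) are hard to distinguish from instances arbitrarily close to the right end. This is NP-hard for explicitly listed $\mathcal X$ (Theorem 1). For project networks, it is at least as hard as Unique Games under randomized reductions (Theorem 2). In both settings, $\overline Z$ is an SOCP of polynomial size.

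Theorem 2 is the most demanding result. A longest path exploits every defect of a nearly correct labeling, while the moment constraints must hold exactly on every activity, including the defective ones.

Section 2 reviews earlier work and states the results we use. Section 3 treats general feasible sets and missing moments. Section 4 treats project networks, including exact evaluation (Theorem 3) and semidefinite reformulation (Theorem 4). Section 5 concludes.

## 2. Preliminaries and Related Literature

### 2.1. Moment Models

Fix $\gamma$ and $\kappa>\gamma^2-2$, and put $K=\kappa+3$. Let $\mathcal F$ be the set of laws on $\mathbb R$ whose first four moments are $(0,1,\gamma,K)$. Unless stated otherwise,
$$c_i=\mu_i+\sigma_i\xi_i,\qquad 0\le\sigma_i\le\lambda\mu_i,$$
where each $\xi_i$ has a law in $\mathcal F$ and $\lambda>0$ is a fixed rational number. A coefficient with $\sigma_i=0$ is deterministic. An *$r$-approximation* returns a number $A$ with $A\le\underline Z\le rA$. We write $y_+=\max\{y,0\}$.

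Work on marginal information has concentrated on $\overline Z$. Meilijson and Nádas (1979) treated known marginal distributions. Bertsimas et al. (2004, 2006) gave semidefinite programs for marginal moments, and Natarajan et al. (2009) gave the mean-variance SOCP that Fu and Li extend. Hardness results for other upper-bound models appear in Chen et al. (2022) and Unluturk et al. (2026).

For the opposite endpoint, tightness of Jensen's bound under second-moment information is known; see Delage et al. (2014). The closest hardness results that we know concern optimization over couplings of fully specified discrete marginals (Haus 2015, Altschuler and Boix-Adserà 2021). In 4-MMM the marginals are optimized too, and their supports are unrestricted. We know of no earlier approximation threshold for $\underline Z$.

### 2.2. Results Used in the Proofs

**Fact A** (Guruswami and Lee 2018). *Fix integers $q,Q\ge2$ and $\delta>0$. Given a $Qq$-uniform hypergraph with a probability measure on its vertices, it is NP-hard to distinguish the following cases.*

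- *Yes: some coloring by $\mathbb Z_q$ uses every color at least $Q-1$ times in every edge.*
- *No: every vertex set of measure at least $\delta$ contains an edge.*

A *unique game* is a bipartite multigraph $(U,V,\mathcal E)$ without isolated vertices, together with a permutation $\pi_e$ of $[R]$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\ell(v)=\pi_e(\ell(u))$. The *value* of the game is the largest fraction of edges satisfied by a labeling. The Unique Games Conjecture (Khot 2002; see Khot and Regev 2008 for the unweighted form) asserts that for each $\eta>0$ there is an $R$ for which distinguishing value at least $1-\eta$ from value at most $\eta$ is NP-hard.

Let $\Omega$ be finite with the uniform measure, and let $f=\sum_{A\subseteq I}f^{=A}$ be the orthogonal (Efron–Stein) decomposition of $f:\Omega^I\to[0,1]$. Define
$$\mathrm{Inf}_i^{\le D}f=\sum_{A\ni i,\ |A|\le D}\|f^{=A}\|_2^2.$$
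These influences are convex in $f$, are at most $1$, and sum to at most $D$. We use the following qualitative form of Theorem 3.1 of Dinur et al. (2009).

**Fact B.** *Let $\mathsf T$ be a symmetric Markov operator on $\Omega$ with norm less than $1$ on mean-zero functions. For each $\alpha>0$ there are $\omega,\delta>0$ and $D$, independent of $I$, with the following property. If $f,g:\Omega^I\to[0,1]$ have means at least $\alpha$ and $\min\{\mathrm{Inf}_i^{\le D}f,\mathrm{Inf}_i^{\le D}g\}<\delta$ for all $i$, then $\langle f,\mathsf T^{\otimes I}g\rangle>\omega$.*

A set is *semidefinite representable* if it is a projection of the solution set of a linear matrix inequality. This class contains all SOCP-representable sets and is closed under affine sections, linear images and dual cones.

**Fact C** (Scheiderer 2018, Corollary 4.25). *The cone of nonnegative quartic forms in four variables is not semidefinite representable.*

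## 3. Best-case Marginal Moment Models: Approximation and Hardness

### 3.1. Complete Moment Information

We first compute the constant $\phi$. The argument is the classical method of touching polynomials (Karlin and Studden 1966). For $\gamma=0$, the inequality is the fourth-moment bound used by Berger (1997).

**Lemma 1.** *For $\kappa\ge\gamma^2-2$, the minimum of $E[\xi_+]$ over $\mathcal F$ is $\phi$.*

*Proof of Lemma 1:* Put $a=(\phi^{-1}+\gamma)/2$ and $b=(\phi^{-1}-\gamma)/2$. Then $a+b=1/\phi$ and $ab=K-\gamma^2\ge1$. Place masses $\phi/a$, $\phi/b$ and $1-1/(ab)$ at $a$, $-b$ and $0$. The first four moments of this law are
$$0,\qquad \phi(a+b)=1,\qquad \phi(a^2-b^2)=\gamma,\qquad \phi(a^3+b^3)=K,$$
and $E[\xi_+]=\phi$.

For optimality, define
$$p_+(y)=y(y-a)^2\Big(y+\frac{a+3b}2\Big),\qquad p_-(y)=y(y+b)^2\Big(y-\frac{3a+b}2\Big).$$
Expansion gives $p_+(y)-p_-(y)=(a+b)^3y/2$. Thus $p_-(y)+(a+b)^3y_+/2$ equals $p_-$ for $y\le0$ and $p_+$ for $y\ge0$. It is nonnegative and vanishes at $-b,0,a$. Since $E[p_-(\xi)]$ is constant on $\mathcal F$, the three-point law minimizes $E[\xi_+]$. □

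**Proposition 1.** *The bounds (1) hold. Hence $Z(\boldsymbol\mu)$ is a $(1+\lambda\phi)$-approximation of $\underline Z$.*

*Proof of Proposition 1:* The lower bound is Jensen's inequality. For the upper bound, let every $\xi_i$ equal one variable $\xi$ with the law of Lemma 1. Then $c_i\le(1+\lambda\xi_+)\mu_i$, so $Z(\boldsymbol c)\le(1+\lambda\xi_+)Z(\boldsymbol\mu)$. □

The reductions need variables with the prescribed moments whose fluctuations cancel. The network reduction also needs a rare, large negative value.

**Lemma 2.** *There are integers $q\ge2$ and $B\ge1$, and a number $\tau_0\in(0,1)$, depending only on $(\gamma,\kappa)$, with the following property. Put $M=qB$. For each $\tau\in[0,\tau_0]$, there is a random vector $(X_j)_{j\in\mathbb Z_q}$ such that:*

1. *its law is invariant under cyclic shifts, $\sum_jX_j=0$, and $|X_j|\le B$;*
2. *the mixture of the law of $X_0+\tau M$, with weight $1-\tau$, and the point $-M+\tau M$, with weight $\tau$, belongs to $\mathcal F$.*

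*Proof of Lemma 2:* Since $K>1+\gamma^2$, every point near $(1,\gamma,K)$ is the vector of second, third and fourth moments of a mean-zero three-point law: rescale a law from Lemma 1. Choose four such laws whose moment vectors span a tetrahedron with $(1,\gamma,K)$ in its interior.

Round their probabilities to multiples of $1/q$ and recenter them. For large $q$, the new tetrahedron still has $(1,\gamma,K)$ in its interior. Each new law is uniform on a list of $q$ numbers with sum zero. Let $B$ bound the absolute values of all entries. Choosing one list at random and shifting it uniformly gives property 1, and the moments of $X_0$ can be any point of the tetrahedron.

Property 2 requires
$$E[X_0^r]=\frac{E[(\xi-\tau M)^r]-\tau(-M)^r}{1-\tau},\qquad r=1,\dots,4,$$
where $\xi$ has any law in $\mathcal F$. The right side is zero for $r=1$. For $r=2,3,4$, it lies in the tetrahedron when $\tau$ is small. □

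**Theorem 1.** *Fix $\kappa>\gamma^2-2$, rational $\lambda>0$, and $\varepsilon\in(0,\lambda\phi)$. For explicitly listed $\mathcal X$ with $Z(\boldsymbol\mu)>0$, it is NP-hard to distinguish*
$$\underline Z=Z(\boldsymbol\mu)\qquad\text{from}\qquad\underline Z\ge(1+\lambda\phi-\varepsilon)Z(\boldsymbol\mu).\tag{2}$$
*Thus the factor in Proposition 1 is the best constant achievable in polynomial time, unless P = NP.*

*Proof of Theorem 1:* Take $q,B,M$ from Lemma 2 and a hypergraph from Fact A. Each vertex $v$ has coefficient $1+\lambda\xi_v$. One additional item has the deterministic coefficient $Qq+\lambda M$. A feasible solution selects either one edge or the additional item alone. Hence $Z(\boldsymbol\mu)=Qq+\lambda M$.

In the Yes case, let $\chi$ be the coloring. Use Lemma 2 with $\tau=0$ and set $\xi_v=X_{\chi(v)}$. In each edge, $Q-1$ complete sets of colors cancel and $q$ vertices remain. Their sum is at most $M$, so $Z(\boldsymbol c)=Z(\boldsymbol\mu)$ surely.

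In the No case, consider any admissible distribution. For each realization, let $\theta$ be the largest number for which $\{v:\xi_v\ge\theta\}$ has measure at least $\delta$. This set contains an edge. Using the additional item when $\theta<0$, we get $Z(\boldsymbol c)\ge Qq(1+\lambda\theta_+)$.

The set $\{v:\xi_v>\theta\}$ has measure less than $\delta$. Draw $v$ from the vertex measure, independently of $\boldsymbol\xi$. Lemma 1 and the Cauchy–Schwarz inequality give
$$E[\theta_+]\ge E\big[(\xi_v)_+\mathbf 1\{\xi_v\le\theta\}\big]\ge\phi-\sqrt\delta.\tag{3}$$
Therefore
$$\frac{\underline Z}{Z(\boldsymbol\mu)}\ge\frac{1+\lambda\phi-\lambda\sqrt\delta}{1+\lambda B/Q}.$$
Take $Q$ large and $\delta$ small. □

### 3.2. Incomplete Moment Information

Fu and Li also study 124-MMM, which omits the skewness, and 14-MMM, which prescribes only the mean and the fourth central moment. The difficulty appears when variance and kurtosis are prescribed together.

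**Proposition 2.**

1. *If only the first two or three moments are prescribed, or only the mean and fourth central moment, then $\underline Z=Z(\boldsymbol\mu)$.*
2. *For 124-MMM with a common kurtosis $\kappa>-2$, Proposition 1 and Theorem 1 hold with $\phi=1/(2\sqrt{\kappa+3})$.*

*Proof of Proposition 2:* We always have $E[Z(\boldsymbol c)]\le Z(\boldsymbol\mu)+\sum_i\sigma_iE[(\xi_i)_+]$. If the kurtoses are free, let them tend to infinity in Lemma 1. For 14-MMM, let $\sigma_i\to0$ with the fourth central moment fixed. This proves part 1.

For part 2, every admissible marginal has $E[\xi_+]\ge\phi(0,\kappa)$ and $E[\xi^2]=1$, which is all that (3) uses. For the upper bound and the Yes case, take $\gamma=0$. □

## 4. Application: Project Networks

A project network is a directed acyclic graph with a source and a sink. The coefficients are arc durations, and $\mathcal X$ consists of the source–sink paths.

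### 4.1. The approximation threshold

Theorem 1 does not transfer directly to networks. Paths that share an arc can exchange their continuations, so a network cannot express an arbitrary family of subsets. Nevertheless, the same threshold appears.

**Theorem 2.** *Fix $\kappa>\gamma^2-2$, rational $\lambda>0$, and $\varepsilon\in(0,\lambda\phi)$. There is an $\eta>0$ such that, for each fixed $R$, a randomized polynomial-time algorithm maps unique games on $[R]$ to project networks with $Z(\boldsymbol\mu)>0$. With probability at least $4/5$:*

1. *a game of value at least $1-\eta$ gives $\underline Z=Z(\boldsymbol\mu)$;*
2. *a game of value at most $\eta$ gives $\underline Z\ge(1+\lambda\phi-\varepsilon)Z(\boldsymbol\mu)$.*

*Consequently, under the Unique Games Conjecture and NP $\not\subseteq$ BPP, the optimal polynomial-time approximation factor for project networks is $1+\lambda\phi$.*

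The proof is in the Appendix. It builds layers of optional activities, each with many predecessors. If the game has small value, most activities have a predecessor that finishes no earlier than the state they lead to. Each layer then adds almost $\lambda\phi$ to the expected average delay.

If the game has large value, most fluctuations are differences of a bounded potential and cancel along paths. There are two kinds of exceptions. Those caused by noise in the construction are spread evenly over the activities and absorbed by the negative value in Lemma 2. Those caused by unsatisfied edges cannot be moved. We make the network sparse and shuffle it periodically, so that no path meets many of them.

Several ingredients come from earlier work. The subcube test is due to Bansal and Khot (2009), and Svensson (2013) used a cyclic version for vertex deletion and deterministic project scheduling. The coarsening of orderings follows Guruswami et al. (2011), and the decoding follows Khot et al. (2007). Spreading errors by randomizing a witness is in the spirit of Feige and Kilian (1998).

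### 4.2. Exact evaluation and conic reformulation

The next results do not use Unique Games. They rest on a network in which second moments force arcs to copy one another. Degenerate triangles of this kind are a familiar device in distance geometry.

For a finite set $J$ and an integer $n'\ge2$, the *grid* $\{0,\dots,n'\}^J$ has an arc $z\to z+re_i$ for each $i\in J$ and $r\in\{1,2\}$ whenever both ends belong to it. Its *top* is $n'\mathbf 1$.

**Lemma 3.** *Suppose that every arc $z\to z+re_i$ carries a random variable with second moment $r^2s_i$. Suppose also that all paths from $0$ to the top have the same sum almost surely. Then that arc carries $rY_i$, where $Y_i$ is the variable on $0\to e_i$.*

*Proof of Lemma 3:* Any two paths to $z$ have a common continuation, so they have the same sum $\psi(z)$. Put $d_i(z)=\psi(z+e_i)-\psi(z)$. By the parallelogram law in $L^2$,
$$\|d_i(z+e_i)-d_i(z)\|^2=2s_i+2s_i-4s_i=0.$$
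Thus $\psi$ is affine on every coordinate line. For $j\ne i$, it follows that $d_i$ is affine on each line in direction $j$. Its squared norm is a quadratic polynomial that equals $s_i$ at three points, so its slope is zero. Hence $d_i\equiv Y_i$. □

We also need a compactness observation. A minimizing sequence for $\underline Z$ has bounded fourth moments, so it has a weakly convergent subsequence. Call the limit a *limiting minimizer*. Uniform integrability gives convergence of the moments of order at most three and of the expectations of Lipschitz functions, including $Z$ and $y_+$. Fourth moments can only decrease in the limit.

**Theorem 3.** *For each fixed $\kappa>\gamma^2-2$ and rational $\lambda>0$, deciding whether $\underline Z=Z(\boldsymbol\mu)$ for a project network is NP-hard. Hence the forced delay $\underline Z-Z(\boldsymbol\mu)$ has no polynomial-time multiplicative approximation, unless P = NP.*

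*Proof of Theorem 3:* Use Fact A with $\phi-\sqrt\delta>B/Q$ and $Q\ge\lambda B$. Let $V$ be the vertex set. For each edge $e$, regard the grid $\{0,1,2\}^{e\times\mathbb Z_q}$ as a subset of $\mathbb Z^{V\times\mathbb Z_q}$. Take the union of these constant-size grids, with source $0$. An arc of step $r$ has mean $r$ and standard deviation $\lambda r$.

Put $H=2Qq^2$. Add deterministic arcs to a new sink:

- from $0$, with duration $H$;
- from each top, with duration $0$;
- from the indicator vector of each $e\times\{0\}$, with duration $H-Qq-\lambda M$.

Then $Z(\boldsymbol\mu)=H$.

In the Yes case, take $\tau=0$ in Lemma 2. Give each arc in direction $(v,j)$ the standardized value $X_{\chi(v)+j}$. Every path to a top has length $H$. The sum over $e\times\{0\}$ is at most $M$, so no path is longer than $H$.

Conversely, suppose that $\underline Z=H$, and take a limiting minimizer. Since $Z\ge H$, we have $Z=H$ almost surely. Each path to a top has mean $H$ and length at most $H$, so its length equals $H$. Apply Lemma 3 to the centered durations, and let $\xi_v$ be the standardized value on $0\to e_{(v,0)}$. The third kind of sink arc gives $\sum_{v\in e}\xi_v\le M$ almost surely for every edge $e$. In the No case this implies $\theta_+\le B/Q$, contradicting (3). □

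Now let the raw moments $\boldsymbol m$ of the arcs vary, with no common shape and no bound on the coefficient of variation. Mixing distributions shows that $\underline Z(\boldsymbol m)$ is convex on the set of attainable moments. One might therefore seek a counterpart of the semidefinite program of Bertsimas et al. (2006), in which $\boldsymbol m$ enters linearly.

**Theorem 4.** *There is a fixed project network for which the epigraph of $\boldsymbol m\mapsto\underline Z(\boldsymbol m)$ is not semidefinite representable.*

*Proof of Theorem 4:* For $y\in\mathbb R^4$, the twelve vectors $e_i\pm e_j$ with $i<j$ satisfy $\sum_a\langle a,y\rangle^2=6|y|^2$ and Liouville's identity $\sum_a\langle a,y\rangle^4=6|y|^4$. Rational orthogonal matrices are dense in the orthogonal group. Averaging finitely many rotated copies therefore gives rational vectors $(a_i)_{i\in J}$, occurring in opposite pairs, and weights $w_i>0$, such that
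$$\sum_iw_i\langle a_i,y\rangle^2=|y|^2,\qquad\sum_iw_i\langle a_i,y\rangle^4=|y|^4,$$
and the forms $\langle a_i,y\rangle^4$ span all quartic forms.

The subspace $\Lambda=\{(\langle a_i,y\rangle)_i:y\in\mathbb R^4\}$ is rational and orthogonal to $\mathbf 1$. By adding multiples of $\mathbf 1$ to an integer basis, we obtain a spanning set $\mathcal B\subseteq\{0,\dots,n'\}^J$ of $\Lambda^\perp$, for some $n'\ge2$. Include $0$ and $n'\mathbf 1$ in $\mathcal B$. The network is this grid, with an arc from each point of $\mathcal B$ to a sink.

Intersect the epigraph with the following affine conditions:

- the epigraph variable and all moments of the sink arcs are zero;
- each arc of step $r$ in direction $i$ has moments $(0,r^2s_i,0,r^4f_i)$;
- $\sum_iw_is_i=\sum_iw_if_i=1$.

We claim that the projection onto $(f_i)$ is
$$C=\big\{(E\langle a_i,y\rangle^4)_i:\ y\text{ is a random unit vector}\big\}.$$
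Given such a $y$, multiply it by an independent random sign and put $r\langle a_i,y\rangle$ on the grid arcs. Every source–sink path has length zero, which proves one inclusion.

For the other inclusion, take a limiting minimizer. As in the preceding proof, every source–sink path has length zero almost surely. By Lemma 3, $(Y_i)$ is orthogonal to $\mathcal B$, so $Y_i=\langle a_i,y\rangle$ for some random $y$. Then $E|y|^2=1$ and
$$1\le E|y|^4=\sum_iw_iE[Y_i^4]\le\sum_iw_if_i=1.$$
Equality forces $|y|=1$ almost surely and $E[Y_i^4]=f_i$ for every $i$. This proves the claim.

The map $(g_i)\mapsto\sum_ig_i\langle a_i,y\rangle^4$ sends the dual cone of $C$ onto the cone of nonnegative quartic forms. A semidefinite representation of the epigraph would thus contradict Fact C. □

## 5. Conclusion

The tractability that Fu and Li establish for the upper endpoint of 4-MMM does not extend to the lower endpoint. For a common skewness and kurtosis and coefficients of variation at most $\lambda$, replacing every coefficient by its mean achieves the factor $1+\lambda/\sqrt{4\kappa+12-3\gamma^2}$. This factor is optimal for explicit feasible sets unless P = NP. It is optimal for project networks under the Unique Games Conjecture and NP $\not\subseteq$ BPP. We leave open the threshold when the coefficients have different shapes, and whether the reduction in Theorem 2 can be made deterministic.

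## References

Altschuler JM, Boix-Adserà E (2021) Hardness results for multimarginal optimal transport problems. *Discrete Optimization* 42.

Bansal N, Khot S (2009) Optimal long code test with one free bit. *Proc. FOCS*.

Berger B (1997) The fourth moment method. *SIAM J. Comput.* 26(4).

Bertsimas D, Natarajan K, Teo CP (2004) Probabilistic combinatorial optimization: Moments, semidefinite programming, and asymptotic bounds. *SIAM J. Optim.* 15(1).

Bertsimas D, Natarajan K, Teo CP (2006) Persistence in discrete optimization under data uncertainty. *Math. Programming* 108(2).

Chen L, Ma W, Natarajan K, Simchi-Levi D, Yan Z (2022) Distributionally robust linear and discrete optimization with marginals. *Oper. Res.* 70(3).

Delage E, Arroyo S, Ye Y (2014) The value of stochastic modeling in two-stage stochastic programs with cost uncertainty. *Oper. Res.* 62(6).

Dinur I, Mossel E, Regev O (2009) Conditional hardness for approximate coloring. *SIAM J. Comput.* 39(3).

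Feige U, Kilian J (1998) Zero knowledge and the chromatic number. *J. Comput. System Sci.* 57(2).

Fu M, Li X. Fourth-order marginal moment model: Reformulations and applications. Manuscript.

Guruswami V, Håstad J, Manokaran R, Raghavendra P, Charikar M (2011) Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.* 40(3).

Guruswami V, Lee E (2018) Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica* 38(3).

Haus UU (2015) Bounding stochastic dependence, joint mixability of matrices, and multidimensional bottleneck assignment problems. *Oper. Res. Lett.* 43(1).

Karlin S, Studden WJ (1966) *Tchebycheff Systems* (Interscience).

Khot S (2002) On the power of unique 2-prover 1-round games. *Proc. STOC*.

Khot S, Kindler G, Mossel E, O'Donnell R (2007) Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37(1).

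Khot S, Regev O (2008) Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. System Sci.* 74(3).

Meilijson I, Nádas A (1979) Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* 16(3).

Mossel E, O'Donnell R, Oleszkiewicz K (2010) Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.* 171(1).

Natarajan K, Song M, Teo CP (2009) Persistency model and its applications in choice modeling. *Management Sci.* 55(3).

Scheiderer C (2018) Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2(1).

Svensson O (2013) Hardness of vertex deletion and project scheduling. *Theory of Computing* 9.

Unluturk B, Padmanabhan D, Natarajan K (2026) On completely positive and semidefinite programs for moment bounds on maximum of random quadratics. arXiv:2610.19684.

## Appendix

### A. A Lemma on Random Subcubes

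For $S\subseteq I$, let $\mathsf E_Sf(z)$ be the average of $f$ when the coordinates of $z$ in $S$ are resampled uniformly. The next lemma is a version of the "It Ain't Over Till It's Over" theorem of Mossel et al. (2010). We derive the form we need from Fact B.

**Lemma 4.** *Given integers $q\ge2$, $h\ge1$ and $\alpha>0$, there are $\omega,\delta>0$ and $D$, independent of $I$, with the following property. Let $f:\mathbb Z_q^I\to[0,1]$ have mean at least $\alpha$ and $\mathrm{Inf}_i^{\le D}f<\delta$ for all $i$. If $z$ is uniform and $S$ contains each coordinate independently with probability $1/(2h)$, then*
$$\Pr[\mathsf E_Sf(z)\le\omega]\le\alpha.$$

*Proof of Lemma 4:* Let $\Omega=\mathbb Z_q\times[2h]$. A uniform point of $\Omega^I$ encodes $(z,S)$, where $S$ is the set of coordinates with second entry $1$. On $\Omega$, let $P_1$ resample the second entry. Let $P_2$ resample the first entry when the second equals $1$, and do nothing otherwise.

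Both operators are orthogonal projections, and only constants are fixed by both. Hence $\mathsf T=(P_1+P_2)/2$ satisfies the hypothesis of Fact B. Take $\omega,\delta,D$ from that fact.

Regard $f$ as a function on $\Omega^I$, which preserves its influences, and put $g=\mathbf 1\{\mathsf E_Sf(z)\le\omega\}$. In each coordinate, $P_1$ fixes $f$ and $P_2$ fixes $g$. Expanding the tensor product gives
$$\langle f,\mathsf T^{\otimes I}g\rangle=\langle f,g\rangle=E[g\,\mathsf E_Sf]\le\omega.$$
Fact B now implies $E[g]<\alpha$. □

### B. Proof of Theorem 2

**Step 1: Construction.** Take $q,B,M,\tau_0$ from Lemma 2. Choose integers $h\ge1/\tau_0$ and $k\ge3$ such that, with $\alpha=1/k$,
$$\frac{1+\lambda\phi-\lambda\sqrt{7\alpha}}{1+4\lambda M/h}\ge1+\lambda\phi-\varepsilon.\tag{4}$$
Take $\omega,\delta,D$ from Lemma 4. Choose integers $m,d$ with
$$(1-\omega)^m\le\alpha,\qquad(k+1)^2e^{-2\alpha^2d}\le\frac1{10h}.$$
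Set $\Delta=(dm+1)^h$ and $\beta=(4\Delta)^{-h}/(10h\Delta)$. Finally, choose $\eta>0$ and a multiple $t$ of $h$ such that
$$\eta\le\frac{\alpha\delta^2}{4Dk},\qquad(m+1)\eta+\Pr\Big[\mathrm{Bin}\Big(t,\frac1{2h}\Big)>\frac th\Big]\le\beta.\tag{5}$$
None of these constants depends on $R$ or on the game.

Let $I=[R]\times[t]$. For $z\in\mathbb Z_q^I$ and an edge $e$, define $z^e$ by $z^e_{\pi_e(r),j}=z_{r,j}$. A *state* is a triple $(v,z,g)$ with $v\in V$, $z\in\mathbb Z_q^I$ and $g\in[k\deg v]$. There are $N=k|\mathcal E|q^{Rt}$ states.

A *random tuple* $(b_0;b_1,\dots,b_m)$ is drawn as follows.

1. Choose $u\in U$ with probability proportional to its degree. Choose independent uniform edges $e_i=(u,v_i)$ at $u$, for $i=0,\dots,m$.
2. Choose $z$ and $S$ as in Lemma 4. Put $z_0=z+\mathbf 1$. For each $i\ge1$, obtain $z_i$ from $z$ by independently resampling the coordinates in $S$.
3. Put $b_i=(v_i,z_i^{e_i},g_i)$, with independent uniform $g_i$.

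We call $b_0$ the output and the other states the inputs. Each $b_i$ is uniform over all states. A tuple retains the choices that generated it.

A *layer* joins an entry copy of the state set to an exit copy. Each state has a deterministic arc of duration $1$ to its own exit copy. For each state $b$, draw $d$ independent tuples conditional on $b_0=b$. Each tuple $a$ contributes a new node, with zero-duration arcs from its inputs. It also contributes an *activity* of duration $1+\lambda\xi_a$, from the new node to its output.

A *block* consists of $h$ independently drawn layers in series. Draw one block and take $L=\lceil\log_2(10N)\rceil$ copies in series; each copy has its own duration variables. Identify the states with $\mathbb Z_N$. After each copy, apply an independent uniform cyclic shift of the states, using zero-duration arcs. Join the source to all initial states, and all final states to the sink, also with zero duration.

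Every path $P$ constructed so far has length $hL+\lambda\sum_{a\in P}\xi_a$. Add one deterministic source–sink arc of duration $(h+4\lambda M)L$. Then
$$Z(\boldsymbol\mu)=(h+4\lambda M)L.$$
For fixed $R$, the construction takes polynomial time.

**Step 2: Games of value at least $1-\eta$.** Fix a labeling $\ell$ of this value. Call a tuple *bad* if some $e_i$ is unsatisfied, or if $(\ell(u),j)\in S$ for more than $t/h$ indices $j$. By (5), a random tuple is bad with probability at most $\beta$.

We first show that every path meets bad activities in few blocks. A backward step through a layer has $dm+1$ choices, so there are $\Delta$ sequences of choices through a block. Call an exit state of the block *tainted* if some backward path from it uses a bad activity.

Fix a sequence of choices and start from a uniform exit state. The layers are independent and each input is marginally uniform. Hence every state visited is uniform, and every activity used has the law of a random tuple. The expected fraction of tainted states is therefore at most $h\Delta\beta$. With probability at least $9/10$, this fraction is at most $(4\Delta)^{-h}$. Fix a block with this property.

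A path through all $L$ copies is specified by a final state and $hL$ backward choices. There are $N\Delta^L$ specifications. For each one, the random shifts make the $L$ block exit states independent and uniform. The probability that some path has at least $L/h$ tainted exits is thus at most
$$N\Delta^L\,2^L(4\Delta)^{-L}=N2^{-L}\le1/10.$$
So, with probability at least $4/5$, every path has fewer than $L/h$ tainted exits.

We now define the durations. Take $(X_j)$ from Lemma 2 with $\tau=1/h$. Define $\Psi$ on $\mathbb Z_q$ by $\Psi(0)=0$ and $\Psi(j+1)-\Psi(j)=X_j$. This is consistent because $\sum_jX_j=0$, and any two values of $\Psi$ differ by at most $M$. Independently draw $j^*$ uniformly from $[t]$, and give each state the potential
$$p(v,z,g)=\Psi(z_{\ell(v),j^*}).$$

For an activity $a$ that is not bad, fix a set $F_a\subseteq[t]$ of size exactly $t/h$ containing every $j$ with $(\ell(u),j)\in S$. Put
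$$\xi_a=\frac Mh+\begin{cases}-M,&j^*\in F_a,\\ X_{z_{\ell(u),j^*}},&j^*\notin F_a.\end{cases}$$
Lemma 2 shows that this law belongs to $\mathcal F$. Give each bad activity any variable with the same law. All these variables are at most $2M$.

If $a$ is not bad, then for every input $b_i$,
$$\xi_a\le p(b_0)-p(b_i)+M/h.\tag{6}$$
For $j^*\notin F_a$, equality holds: the relevant coordinate was not resampled, and all the edges are satisfied. For $j^*\in F_a$, the inequality follows from $p(b_0)-p(b_i)\ge-M$.

The deterministic arcs within a layer preserve the state. Summing (6) shows that a block with an untainted exit contributes at most $M+h(M/h)=2M$ to $\sum_{a\in P}\xi_a$. Any other block contributes at most $2Mh$. Every path therefore satisfies
$$\sum_{a\in P}\xi_a\le2ML+2Mh\cdot L/h=4ML.$$
Thus $Z(\boldsymbol c)=Z(\boldsymbol\mu)$ surely, which proves part 1.

**Step 3: Games of value at most $\eta$.** We claim that, with probability at least $9/10$, each of the $h$ layers has the following property:

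> (∗) For every real function $\psi$ on the states, at most a fraction $7\alpha$ of the layer's tuples satisfy $\psi(b_0)>\max_{i\ge1}\psi(b_i)$.

We reduce all functions $\psi$ to finitely many patterns. A *pattern* specifies, for each $v$, nested subsets $A_{v,0}\subset\dots\subset A_{v,k}$ of the states of $v$, where $A_{v,l}$ has relative size $l/k$. It also specifies levels $l_e,l'_e\in\{0,\dots,k\}$ for each edge. At every $u$, the average of $l_e$ over the incident edges must be at least $1$, and the average of $l'_e$ must be at most $3$. The number of patterns is at most
$$k^N(k+1)^{2|\mathcal E|}\le(k+1)^{2N}.$$
A pattern *flags* a tuple if
$$b_0\in A_{v_0,l'_{e_0}}\qquad\text{or}\qquad b_i\notin A_{v_i,l_{e_i}}\ \text{ for all }i\ge1.$$

Given $\psi$, sort the states of each $v$ in decreasing order of $\psi$, and let the sets $A_{v,l}$ be initial segments. Let $\theta_u$ be the largest number with $\Pr[\psi(b_0)\ge\theta_u\mid u]\ge2\alpha$. Then $\Pr[\psi(b_0)>\theta_u\mid u]<2\alpha$. For $e=(u,v)$ and a uniform state $b$ of $v$, set
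$$l_e=\lfloor k\Pr[\psi(b)\ge\theta_u]\rfloor,\qquad l'_e=\lceil k\Pr[\psi(b)>\theta_u]\rceil.$$
This defines a pattern. An unflagged tuple has $\psi(b_0)\le\theta_u\le\psi(b_i)$ for some $i\ge1$. It therefore suffices to bound the flagged fraction for every pattern.

Fix a pattern. A random tuple meets the first flagging condition with probability at most $3\alpha$. For the second condition, let $f_{v,l}(z)$ be the fraction of indices $g$ with $(v,z,g)\in A_{v,l}$, and put
$$f^u(z)=E_{e=(u,v)}\big[f_{v,l_e}(z^e)\big].$$
The mean of $f^u$ is at least $\alpha$. Given $(u,z,S)$, the inputs are independent, and the second condition has probability $(1-\mathsf E_Sf^u(z))^m$.

Call $u$ *influential* if $\mathrm{Inf}^{\le D}_{(r,j)}f^u\ge\delta$ for some $(r,j)$. For any other $u$, Lemma 4 bounds the conditional probability of the second condition by $\alpha+(1-\omega)^m\le2\alpha$.

To bound the probability that $u$ is influential, label each influential $u$ by such an $r$. By convexity, at least a fraction $\delta/2$ of its edges satisfy
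$$\mathrm{Inf}^{\le D}_{(\pi_e(r),j)}f_{v,l_e}\ge\delta/2.$$
For each $v$, list all $r'$ such that $\mathrm{Inf}^{\le D}_{(r',j)}f_{v,l}\ge\delta/2$ for some $j$ and $l$. The list has at most $2Dk/\delta$ members. Label $v$ by a uniform member of its list, and label any remaining vertices arbitrarily. The expected fraction of satisfied edges is at least
$$\Pr[u\text{ is influential}]\cdot\frac{\delta^2}{4Dk}.$$
By (5), $u$ is influential with probability at most $\alpha$. A random tuple is therefore flagged with probability at most $6\alpha$.

The $dN$ tuples of a layer are independent. Since $b_0$ is uniform, their expected flagged fraction is at most $6\alpha$. By Hoeffding's inequality, the fraction exceeds $7\alpha$ with probability at most $e^{-2\alpha^2dN}$. A union bound over the patterns and the $h$ layers proves the claim.

Finally, assume (∗) and consider any admissible distribution of the durations. For a given layer, let $\psi(b)$ and $\psi'(b)$ be the largest values of $\sum_{a\in P}\xi_a$ over paths from the source to the entry and exit copies of $b$. For each activity $a$ in the layer,
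$$\psi'(b_0)\ge\max\Big\{\psi(b_0),\ \max_{i\ge1}\psi(b_i)+\xi_a\Big\}.$$
Hence
$$\psi'(b_0)-\psi(b_0)\ge(\xi_a)_+\,\mathbf 1\Big\{\psi(b_0)\le\max_{i\ge1}\psi(b_i)\Big\}.$$
Average over the activities and take expectations. Each state is the output of exactly $d$ activities, and (∗) applies to every realization of $\psi$. By Lemma 1 and the Cauchy–Schwarz inequality, the expected average of $\psi$ over the states increases by at least $\phi-\sqrt{7\alpha}$ in each layer.

This average starts at zero and is preserved by the cyclic shifts. The maximum over the final states is at least their average, so
$$E[Z(\boldsymbol c)]\ge hL\big(1+\lambda\phi-\lambda\sqrt{7\alpha}\big).$$
Dividing by $Z(\boldsymbol\mu)$ and applying (4) proves part 2. □
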